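# THE WORST-CASE SPEED OF THE ONE-POINT REMES ALGORITHM FOR POLYNOMIALS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *We estimate the number of exchanges which the one-point Remes algorithm needs to compute a best uniform approximation of degree $n$ on an interval with relative accuracy $\varepsilon$. The degree is fixed, and the worst case is taken over all continuous functions and all initial references.*

*In the first part, we prove that $C_n\,\varepsilon^{-3}\log(2/\varepsilon)$ exchanges always suffice. The exponent does not depend on the degree.*

*In the second part, we construct, for every $n\geq4$ and every small $\varepsilon$, a function and an initial reference which require $c_n\,\varepsilon^{-1/2}$ exchanges. In these degrees the worst-case cost is therefore exponential in the number of correct digits.*

## INTRODUCTION

Duality theory shows that a problem of best approximation and its dual have the same value. This paper is concerned with the time which the classical dual algorithm takes to close the gap between them.

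Our starting point is § 2.3 of J. L. Joly and P. J. Laurent [3]. These authors derive the dual of an approximation problem from a family of perturbations, give conditions for the stability of both problems, and point to this dual as the foundation of algorithms of the Remes type. Such algorithms have been developed in great generality (P. J. Laurent [6], C. Carasso and P. J. Laurent [1], [7]). We consider the original case [10]: polynomials on an interval, with one point of largest error introduced at each step. This is the simplex method applied to the dual problem (E. Stiefel [11]).

For each continuous function $f$, the algorithm converges at least linearly (see [8], [2], [9]). Under smoothness and nondegeneracy assumptions it is eventually much faster (see [9], and L. Veidinger [12] for simultaneous exchanges). The constants in these theorems depend on $f$, through a lower bound for the distances between reference points. They do not say how many exchanges a given accuracy can cost.

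Let $N_n(\varepsilon)$ be the largest number of exchanges, over all continuous functions and initial references, which can be needed to bring the primal and dual values within a factor $1+\varepsilon$. We prove that, for $n\geq4$ and small $\varepsilon$,

$$c_n\,\varepsilon^{-1/2}\ \leq\ N_n(\varepsilon)\ \leq\ C_n\,\varepsilon^{-3}\log(2/\varepsilon).$$

The upper bound holds for every $n\geq1$. Thus there is a rate of convergence which is uniform in $f$, with an exponent independent of the degree. But no linear rate is uniform in $f$, even for quartics. To our knowledge, neither the degree-independent exponent nor the lower bound was known.

Comparing the gain of an exchange with the remaining gap, by means of the dual weights, is the classical method of [8]. It also underlies the bounds of T. Kitahara and S. Mizuno [4] for the simplex method. The new ingredient in the first part is an estimate of these weights which uses no regularity of $f$ (Theorem (1.3.1)). The example of the second part differs from those of the Klee–Minty type [5], in which the dimension grows. Here the dimension is fixed, and the polynomials travel many times around a triangle while the dual value hardly moves.

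## A BOUND FOR ALL CONTINUOUS FUNCTIONS

### 1.1. Definitions and notations

We fix $n\geq1$. We denote by $\Pi_n$ the space of real polynomials of degree at most $n$, and by $\|\cdot\|$ the uniform norm on $[-1,1]$. Unless otherwise stated, the positive constants $c$, $C$, and those implied by $O$ and $\asymp$, depend only on $n$.

For $f\in C[-1,1]$, the problem and its dual ([3], § 2.3, without constraints) are

$$(P)\qquad \alpha=\min_{p\in\Pi_n}\|f-p\|,$$

$$(Q)\qquad \alpha=\max\{\langle f,v\rangle \mid v\in\Pi_n^{\perp},\ \|v\|\leq1\},$$

where $v$ is a measure.

A *signed point* is a pair $(t,\sigma)$ with $\sigma=\pm1$. A *reference* $B$ consists of $n+2$ signed points $(t_i,\sigma_i)$ with distinct abscissae, whose signs alternate from left to right. We put

$$u_i=\prod_{j\neq i}|t_i-t_j|^{-1},\qquad S=\sum_i u_i .$$

Divided differences of order $n+1$ vanish on $\Pi_n$, so that

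$$\sum_i u_i\sigma_i\,p(t_i)=0\quad\text{for all }p\in\Pi_n. \tag{1.1.1}$$

There are a unique $p\in\Pi_n$ and a unique number $m$, the *level* of $B$, such that $\sigma_i(f-p)(t_i)=m$ for all $i$. The measure $S^{-1}\sum u_i\sigma_i\delta_{t_i}$ is feasible for $(Q)$ and has value $m$. Hence $m\leq\alpha\leq\|f-p\|$.

### 1.2. The exchange algorithm

We start from a reference $B_0$ whose signs are chosen so that its level is nonnegative. Let $p_k$, $m_k$, $S_k$ correspond to $B_k$, and put

$$E_k=\|f-p_k\|,\qquad g_k=E_k-m_k .$$

The *excess* of a signed point at step $k$ is

$$e_k(t,\sigma)=\sigma(f-p_k)(t)-m_k .$$

Its maximum is the *gap* $g_k$. If $g_k>0$, we obtain $B_{k+1}$ by introducing any signed point of excess $g_k$. This point replaces its neighbour of the same sign. If it has no such neighbour, it lies outside the convex hull of the reference, and the point at the other end is removed.

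(1.2.1) *Definition*

$N_n(\varepsilon)$ is the supremum, over all $f$, all $B_0$ and all permitted choices, of the first index $k$ such that $E_k\leq(1+\varepsilon)m_k$.

For any reference of level $m$, formula (1.1.1) gives

$$S\,(m-m_k)=\sum_i u_i\,e_k(t_i,\sigma_i). \tag{1.2.2}$$

In particular, the levels increase strictly, and the point removed from $B_k$ has negative excess at step $k+1$. We also have $-2E_k\leq e_k\leq g_k$.

(1.2.3) **Proposition**

*We have $g_k\leq C\min(S_k,S_{k+1})\,(m_{k+1}-m_k)$.*

*Proof :*

Put $\Delta=m_{k+1}-m_k$. The polynomial $p_{k+1}-p_k$ has modulus $\Delta$ at the $n+1$ retained points. The Lagrange polynomials of these points have norm at most $2^{n+1}u_i$, where $u_i$ may be computed in either reference. Evaluating at the new point, we get

$$g_k\leq\Delta+\|p_{k+1}-p_k\|\leq\Delta\,(1+2^{n+1}S)$$

for $S=S_k$ and for $S=S_{k+1}$. Finally, $S\geq2^{-n-1}$. ∎

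### 1.3. Separation of the reference points

The next theorem limits the way in which the algorithm can pack points together. Its hypothesis (i) will express that a point had the largest excess when it was introduced.

(1.3.1) **Theorem**

*There exist $\vartheta\in(0,1]$ and $C$, depending only on $n$, with the following property. Let the points of a reference be totally ordered by "age", and let $J$ be a set of points which are younger than all the others. Suppose that for each $j\in J$ there is $q_j\in\Pi_n$, with $\|q_j\|\leq M$, such that*

(i) *$\sigma_jq_j(t_j)=1$, and $\sigma_iq_j(t_i)\leq1$ for all $i$;*

(ii) *$-\vartheta\leq\sigma_iq_j(t_i)<0$ whenever $i$ is older than $j$.*

*Then $u_j\leq CM^3$ for all $j\in J$.*

*Proof :*

Otherwise there is a sequence of configurations with $\vartheta\to0$ and $u_{j_0}/M^3\to\infty$. We may assume that the signs, the order of ages, $J$ and $j_0\in J$ do not vary. We pass to subsequences so that each of the finitely many quantities and ratios considered below has a limit, possibly infinite. In this proof, $O$, $o$, $\asymp$ and $\gtrsim$ refer to the sequence. Zeros are complex and are counted with multiplicity.

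*a) Reduction to one polynomial.* Call a set $I$ of at least two consecutive reference points a *block*. Map the convex hull of $I$ affinely onto $[0,1]$, and divide all the $q_j$ by the largest of their norms on this hull. In the limit we obtain polynomials $Q_j^I$, not all zero. Let $z(I)$ be the largest of their degrees.

Choose fixed numbers $c_j>0$ such that, for every block $I$, the polynomial $\sum c_jQ_j^I$ is nonzero and has degree $z(I)$. This excludes only finitely many hyperplanes. Put $q=\sum c_jq_j$. Then:

- $\|q\|=O(M)$, and the numbers $\sigma_iq(t_i)$ are bounded above;
- $\sigma_iq(t_i)<0$ for $i\notin J$;
- on the hull of each block, the norm of $q$ is comparable with the largest norm of the $q_j$;
- by Hurwitz's theorem, exactly $z(I)$ zeros of $q$ stay at distance $O(\operatorname{diam}I)$ from $I$.

We shall prove that

$$3z(I)\geq|I|-1\quad\text{for every block } I. \tag{1.3.2}$$

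*b) Groups and their zeros.* Fix $I$. Call a point $t_i\in I$ *large* if $|q(t_i)|\to\infty$. At such a point, $q$ has the sign $-\sigma_i$. Call an interval between consecutive points of $I$ *low* if $q$ stays bounded on it.

The points which are not large fall into maximal *groups* connected by low intervals. On each interval of $I$ adjacent to a group, the norm of $q$ tends to infinity. We attach to each group $\Gamma$ at least $|\Gamma|/3$ zeros of $q$.

Suppose first that $\Gamma$ is a single point, and let $\ell$ be the length of the shortest adjacent interval of $I$. After rescaling and normalization on this interval, $q$ tends to a nonzero polynomial which vanishes at the point. So at least one zero lies at distance $o(\ell)$ from $\Gamma$. We attach all such zeros to $\Gamma$.

Suppose now that $|\Gamma|\geq2$. We attach the $z(\Gamma)$ zeros at distance $O(\operatorname{diam}\Gamma)$ from $\Gamma$. If $\Gamma$ does not meet $J$, then $q$ alternates strictly on $\Gamma$, and $z(\Gamma)\geq|\Gamma|-1$.

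If $\Gamma$ meets $J$, let $j$ be its youngest point. All the $q_i$ are bounded on the hull of $\Gamma$, because $q$ is. After rescaling this hull, a point of $J$ cannot coalesce with another point: the polynomial belonging to the younger of the two has modulus $1$ at one of them and $o(1)$ at the other. Thus, if $\mu\geq2$ points coalesce, they are consecutive points outside $J$, on which $q_j$ alternates strictly.

The limit of $q_j$ is nonzero by (i). By (ii), it vanishes at the limit of every other point of $\Gamma$. Where $\mu\geq1$ of these points have a common limit, the multiplicity is at least $\max(1,\mu-1)\geq\mu/2$. Consequently

$$z(\Gamma)\geq\lceil(|\Gamma|-1)/2\rceil\geq|\Gamma|/3 .$$

The diameter of a group is negligible compared with each adjacent interval of $I$, since otherwise $q$ would be bounded on that interval. The same is therefore true of the distances from a group to its attached zeros. It follows that distinct groups have no attached zero in common, and that a real attached zero does not reach a point of $I$ neighbouring its group. Each set of attached zeros is invariant under conjugation and stays at distance $O(\operatorname{diam}I)$ from $I$.

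*c) Proof of (1.3.2).* Consider two successive large points, with $k\geq0$ points between them. Let $z$ be the number of zeros which are either real and between the two large points, or attached to a group between them. By b), $3z\geq k$.

The nonreal zeros occur in pairs, so the signs of $q$ at the two large points give $z\equiv k+1\pmod 2$. This excludes $3z=k$. Hence $3z\geq k+1$, which is the number of intervals between the two large points.

A stretch of $k$ non-large points at an end of $I$, or filling $I$, accounts for at most $k$ intervals and carries at least $k/3$ zeros. No zero has been counted twice, and addition gives (1.3.2).

*d) Conclusion.* Let $\rho_1\leq\dots\leq\rho_{n+1}$ be the distances from $t_{j_0}$ to the other reference points. Let $d_1\leq d_2\leq\cdots$ be its distances to the zeros of $q$. Applying (1.3.2) to the points within distance $\rho_i$ of $t_{j_0}$, we obtain

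$$d_{\lceil i/3\rceil}=O(\rho_i).$$

If $\lambda$ is the leading coefficient of $q$, the norm of $q$ on an interval of length $\rho$ containing $t_{j_0}$ is comparable with $|\lambda|\prod_s\max(\rho,d_s)$. On the interval joining $t_{j_0}$ to its nearest neighbour, this norm is $\gtrsim|q_{j_0}(t_{j_0})|=1$. Therefore

$$M\gtrsim\prod_s\frac{\max(2,d_s)}{\max(\rho_1,d_s)}\gtrsim\prod_{3s-2\leq n+1}\rho_{3s-2}^{-1}\gtrsim\prod_{i=1}^{n+1}\rho_i^{-1/3}=u_{j_0}^{1/3}.$$

This is a contradiction. ∎

### 1.4. The number of exchanges

We may suppose $f\notin\Pi_n$. After subtracting the best approximation and rescaling, we have

$$\|f\|=\alpha=1,\qquad 0\leq m_k\leq1\leq E_k .$$

We call the index $k$ *moderate* if $g_k\leq6$.

(1.4.1) **Proposition**

*There are at most $C$ consecutive indices which are not moderate.*

*Proof :*

If $g_k>6$, then $|p_k|\geq E_k-1$ at the point introduced. On the other hand, $|p_k|\leq2$ on $B_k$, and $\|p_k\|\leq E_k+1$. By Markov's inequality $\|p'\|\leq n^2\|p\|$, the point introduced is at distance at least $3/(7n^2)$ from $B_k$. So, throughout a stretch of non-moderate indices, the points introduced during the stretch satisfy $u_i\leq C$.

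The set of the other points can only decrease. Cut the stretch into at most $n+3$ intervals $[a,b]$ on which this set is constant. Its points have zero excess throughout $[a,b]$, and (1.2.2) gives

$$S_l\,|m_l-m_k|\leq Cg_k\qquad(k,l\in[a,b]).$$

Let $a\leq l<b$. By (1.2.3), we have $g_l\leq CS_l(m_k-m_l)$ if $k>l$, and $g_l\leq CS_{l+1}(m_{l+1}-m_k)$ if $k\leq l$. In both cases $g_l\leq Cg_k$. Thus $g_a,\dots,g_{b-1}$ are all comparable, and

$$S_l(m_{b-1}-m_a)\leq C(g_a+g_{b-1})\leq Cg_l\leq CS_l(m_{l+1}-m_l).$$

Dividing by $S_l$ and summing over $a\leq l<b-1$, we get $b-a\leq C$. ∎

(1.4.2) **Proposition**

*Let $a$ be moderate, with $g=g_a>0$. Suppose that $g_k\geq g/2$ and $m_k-m_a\leq\vartheta g/4$ for $a\leq k\leq b$. Then $[a,b]$ contains at most $Cg^{-3}\log(12/g)$ moderate indices.*

*Proof :*

Let $l\in[a,b]$ be moderate. Order the points of $B_l$ by the time of their last introduction, the initial points being ordered arbitrarily. Let $J$ consist of the points introduced at steps $k\geq a$. If $j\in J$ was introduced at step $k$, put

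$$\Delta=m_l-m_k,\qquad q_j=\frac{p_l-p_k}{g_k-\Delta}.$$

On $B_l$ we have

$$\sigma_iq_j(t_i)=\frac{e_k(t_i,\sigma_i)-\Delta}{g_k-\Delta}.$$

The excess $e_k$ is at most $g_k$ everywhere, equals $g_k$ at the point $j$, and vanishes at the older points. Also $0<\Delta\leq\vartheta(g_k-\Delta)$ and $\|q_j\|\leq2(E_l+E_k)/g_k\leq C/g$. Theorem (1.3.1) therefore gives

$$\sum_{j\in J}u_j\leq Cg^{-3}. \tag{1.4.3}$$

The points outside $J$ belong to $B_a$. Hence (1.2.2) gives $S_l(m_l-m_a)\leq Cg^{-2}$, and (1.2.3) gives

$$m_{l+1}-m_l\geq cg^3(m_l-m_a). \tag{1.4.4}$$

Cut $[a,b]$ into at most $n+3$ intervals on which the set of points surviving from $B_a$ is constant. Consider one which contains at least two moderate indices, and let $a'<b'$ be the first and the last of them. The excess $e_{b'}$ vanishes at the surviving points and is at least $-14$ everywhere. So (1.2.2) and (1.4.3) give $S_{a'}(m_{b'}-m_{a'})\leq Cg^{-3}$. By (1.2.3),

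$$m_{a'+1}-m_{a'}\geq cg^4(m_{b'}-m_{a'}).$$

Thus $m_l-m_{a'}$ grows by a factor of at most $Cg^{-4}$ between $l=a'+1$ and $l=b'$. By (1.4.4), each moderate index in between multiplies it by at least $1+cg^3$. The estimate follows. ∎

(1.4.5) **Theorem**

*For every $n\geq1$ there is a constant $C_n$ such that*

$$N_n(\varepsilon)\leq C_n\,\varepsilon^{-3}\log(2/\varepsilon)\qquad(0<\varepsilon\leq1).$$

*Proof :*

Suppose that $E_k>(1+\varepsilon)m_k$ for all $k<N$. Then $g_k>\varepsilon/2$ for these indices. By (1.4.1), it suffices to count the moderate ones.

Starting at the first moderate index $a$, take the longest interval $[a,b]\subset[0,N-1]$ which satisfies the hypotheses of (1.4.2). Start again at the next moderate index, and so on. Call these intervals *periods*, and give each of them the cost $g_a^{-3}\log(12/g_a)$. For every period but the last, one of the following holds:

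(α) $g_{b+1}<g_a/2$. The next period then starts at $b+1$, and its cost is at least eight times larger.

(β) $m_{b+1}-m_a>\vartheta g_a/4$.

The total cost is therefore at most $8/7$ times the combined cost of the last period and the periods of type (β).

Consider the periods of type (β) with $\gamma\leq g_a<2\gamma$. Since $1-m_a\leq g_a$, their intervals $[m_a,m_{b+1}]$ lie in $[1-2\gamma,1]$. These intervals do not overlap, so there are at most $8/\vartheta$ of them. Summing over the values $\gamma=2^i\varepsilon/2\leq6$, $i\geq0$, we obtain the result. ∎

## PROBLEMS WITH SLOW CONVERGENCE

In this part $n\geq4$. By an affine change of variable, we work on $[-2,3]$. We first prescribe $f$ at finitely many signed points, and we extend it to the interval in § 2.5.

### 2.1. The fixed points

Put $a_k=-1,0,1$ for $k\equiv0,1,2\pmod3$ respectively. These points determine three *arcs*: $(-1,0)$, $(0,1)$, and the *outer arc* $(1,3]\cup[-2,-1)$. Let $\nu=n-4$, and fix $b_1<\dots<b_\nu$ in $(2,3)$. For quartics there are no points $b_j$.

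We use the signed points of the following table. The *moving points* will lie near the $a_k$, and $\eta>0$ will be fixed later. A polynomial and a level are written in the form

$$p=\eta\,(G-Y/2),\qquad m=1+\eta Y/2 ,$$

and all excesses are divided by $\eta$.

| Signed point | Value of $f$ | Excess |
|---|---|---|
| $(a_k,-)$ | $-1$ | $G(a_k)-Y$ |
| $(b_j,-)$ | $-1$ | $G(b_j)-Y$ |
| $(b_j,+)$ | $1$ | $-G(b_j)$ |
| moving point $(t,+)$ | $1+\eta F(t)$ | $F(t)-G(t)$ |

For the moment, $(b_j,+)$ and $(b_j,-)$ have the same abscissa. They will never belong to the same reference, and we shall separate them at the end.

A *principal reference* consists of the three $a_k$, one moving point in each arc, and all the $b_j$, with the signs imposed by alternation. These signs depend only on whether the outer moving point is near $1$ or near $-1$.

For each of these two patterns, let $V$ be the space of $G\in\Pi_n$ which take a common value $Y(G)$ at the $a_k$ and give zero excess to the chosen $(b_j,\pm)$. It has dimension $3$. Its elements with $Y=0$ are

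$$G(t)=(t^3-t)\,\beta(t)\,q(t),\qquad \beta(t)=\prod_j(b_j-t),\quad q\in\Pi_1 .$$

They satisfy

$$\frac{G'(-1)}{\beta(-1)}+\frac{4G'(0)}{\beta(0)}+\frac{G'(1)}{\beta(1)}=0. \tag{2.1.1}$$

For a general $G\in V$, the left side is $O(|Y(G)|)$.

Write $s_k(G)=G'(a_k)$. Then $Y$ and any two of the three slopes are coordinates on $V$. The coefficients in (2.1.1) are positive. Hence, if $Y=0$ and $s_{k+1}=s_{k+2}=1$, then $s_k=1-d_k$ with a constant $d_k>1$.

(2.1.2) REMARK

Let $\nu\geq1$. We can pass from an element $G$ of one space $V$ to an element of the other, without changing its values at the $a_k$ and at two given moving points. It suffices to add the quintic which vanishes at these five points, multiplied by a suitable element of $\Pi_{\nu-1}$. This correction has norm $O(|Y(G)|)$.

### 2.2. The moving points

Fix a small number $\kappa>0$, depending only on $n$. The implied constants below do not depend on $\kappa$. Let $\tau>0$ be small in terms of $\kappa$, and put

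$$r=\kappa\tau,\qquad h=r^2,\qquad N=\lfloor\kappa^2/\tau\rfloor .$$

For $0\leq k\leq N$ we construct moving points

$$x_k=a_k+h_k,\qquad w_k=a_k-r_k ,$$

with $h_k$ close to $h$ and $r_k$ close to $r$. The algorithm is to visit the principal references whose moving points are

$$(w_{k-1},x_k,w_k)\ \longrightarrow\ (x_k,w_k,x_{k+1})\ \longrightarrow\ (w_k,x_{k+1},w_{k+1}). \tag{2.2.1}$$

Each arrow replaces a point by another point of the same arc. The corresponding polynomials will be $G_k$, $H_k$, $G_{k+1}$, each in the appropriate space $V$.

Define $G_0$ by $Y=0$ and $s_{-1}=s_0=1$. Then define successively

$$H_k=G_k\ \text{ at } x_k,\,w_k,\qquad s_{k+1}(H_k)=1+\tau-(k+1)\tau^2,$$

$$G_{k+1}=H_k\ \text{ at } w_k,\,x_{k+1},\qquad s_{k+1}(G_{k+1})=1-(k+1)\tau^2,$$

and set

$$F(x_{k+1})=H_k(x_{k+1}),\qquad F(w_{k+1})=G_{k+1}(w_{k+1}).$$

For $k\geq2$, each of these polynomials interpolates $F$ at its three points in (2.2.1). Note that $H_k$ is known before $x_{k+1}$ is chosen, and $G_{k+1}$ before $w_{k+1}$.

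It remains to choose the points. For $k\leq4$, take $h_k=h$ and $r_k=r$. To each moving point $t$ we associate the polynomials $A$ and $A^+$ before and after its introduction:

$$(A,A^+)=(G_k,H_k)\ \text{ for } t=x_{k+1},\qquad (A,A^+)=(H_k,G_{k+1})\ \text{ for } t=w_{k+1}.$$

A subscript $\circ$ denotes the same object with its index lowered by $3$. For a point of index at least $5$, we put $\bar A=(A+A_\circ)/2$ and choose $t$ near $t_\circ$ so that

$$(A^+-\bar A)(t)=(A^+_\circ-\bar A)(t_\circ). \tag{2.2.2}$$

(2.2.3) **Proposition**

*The construction is possible up to the index $N$, and has the following properties.*

(i) *$h_k=h(1+O(\kappa^2))$ and $r_k=r(1+O(\kappa^2))$. All the polynomials are $O(1)$ and satisfy $Y=O(\kappa^2h)$.*

(ii) *For $G_k$ and $H_{k-1}$, the slopes $s_{k-1}$ and $s_k$ are $1+O(\tau)$, and $s_{k+1}=1-d_{k+1}+O(\tau)$.*

(iii) *Each point $t$ given by (2.2.2) is strictly closer than $t_\circ$ to its fixed point $a$. The polynomial $A-A_\circ$ decreases strictly as one moves towards $a$, on $[a,a+h]$ for a point $x_k$ and on $[a-r,a]$ for a point $w_k$.*

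*Proof :*

We argue by induction. We assume that the objects already constructed satisfy $|Y|\leq h$, that $h_j/h$ and $r_j/r$ lie in $[1/2,1]$, and that

$$|h_j-h_{j-3}|+|r_j-r_{j-3}|\leq\kappa^{1/2}\tau^2. \tag{2.2.4}$$

*a) One step.* Let $D\in V$ vanish at $x_k$ and $w_k$, with $s_{k+1}(D)=1$. Write these two conditions as $D(x_k)=0$ and $D[w_k,x_k]=0$, where the brackets denote a divided difference. They form a linear system for $Y(D)$ and $s_k(D)$, whose coefficients are polynomials in $(h_k,r_k)$. At $(h_k,r_k)=(0,0)$, the system reads $Y(D)=s_k(D)=0$. It therefore has a unique solution, and

$$s_k(D)=\xi_k(h_k,r_k),\qquad Y(D)=-h_ks_k(D)+O(h^2)=O(hr).$$

Here $\xi_k$ is smooth near the origin, vanishes there, and depends only on $k$ modulo $3$.

Similarly, there is a unique $D\in V$ vanishing at $w_k$ and $x_{k+1}$ with $s_{k+1}(D)=-1$. It satisfies

$$Y(D)=h_{k+1}+O(h^2),\qquad s_k(D)=Y(D)/r_k+O(r)=O(r).$$

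Together with (2.1.2), this shows that $H_k$ and $G_{k+1}$ are well defined. Put $\lambda_k=s_{k+1}(H_k)-s_{k+1}(G_k)$. We obtain

$$\begin{aligned}
Y(H_k)-Y(G_k)&=O(\lambda_khr), & s_k(H_k)-s_k(G_k)&=\lambda_k\xi_k(h_k,r_k)+O(h),\\
Y(G_{k+1})-Y(H_k)&=h_{k+1}\tau(1+O(\tau)), & s_k(G_{k+1})-s_k(H_k)&=O(r\tau).
\end{aligned} \tag{2.2.5}$$

Since $N\tau\leq\kappa^2$, these formulae and (2.1.1) give, step by step, assertion (ii), the relation $\lambda_k=d_{k+1}+O(\tau)$, and the bounds on the polynomials in (i). They also give $\|G_{k+1}-H_k\|=O(\tau)$.

*b) One turn.* Let $D$ be $G_k-G_{k-3}$ or $H_k-H_{k-3}$, with $k\geq4$. By (2.2.5), and because $r=\kappa\tau$, the number $Y(D)$ is positive and $Y(D)\asymp h\tau$.

Consider the two slopes which are close to $1$ in (ii). One of them is prescribed, and changes by exactly $-3\tau^2$. By (2.2.4) and (2.2.5), the other changes by

$$-3\tau^2+O(r\tau)+O(\kappa^{1/2}\tau^2)=-3\tau^2(1+O(\kappa^{1/2})).$$

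By (2.1.1), the third slope increases by an amount $\asymp\tau^2$. In particular, $\|D\|=O(\tau^2)$.

Hence $G_k-G_{k-3}$ is increasing on $[a_{k+1},a_{k+1}+h]$, and $H_k-H_{k-3}$ is decreasing on $[a_{k+1}-r,a_{k+1}]$. This is the second assertion of (iii).

*c) The next point.* Equation (2.2.2) reads $\Phi(t)=0$, where

$$\Phi(t_\circ)=(A^+-A^+_\circ)(t_\circ),\qquad \Phi'=(A^+-A)'+O(\tau^2).$$

For $t=x_{k+1}$, part b) shows that $\Phi(t_\circ)$ is positive and $\asymp h\tau$. Also $\Phi'=d_{k+1}+O(\tau)$ on $[a_{k+1},a_{k+1}+h]$. So there is a root $t<t_\circ$ with $t_\circ-t\asymp h\tau$.

For $t=w_{k+1}$, part b) gives

$$\Phi(t_\circ)=Y(A^+-A^+_\circ)+3\tau^2r_{k-2}(1+O(r))\asymp r\tau^2 .$$

Also $\Phi'=-\tau+O(\tau^2)$ on $[a_{k+1}-r,a_{k+1}]$. So there is a root $t>t_\circ$ with $t-t_\circ\asymp r\tau$.

In both cases the point moves towards $a_{k+1}$. Its displacement is $O(\kappa\tau^2)$, which gives (2.2.4) for small $\kappa$. The total relative displacement is $O(N\tau)=O(\kappa^2)$. This proves (i) and closes the induction. ∎

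### 2.3. The points of largest excess

We retain the moving points of indices $2,\dots,N$. They form six *families*, according to the letter $x$ or $w$ and the index modulo $3$.

(2.3.1) **Proposition**

*Let $3\leq k<N$. For $G_k$, the unique signed point of largest excess is $x_{k+1}$, and its excess is $h(d_{k+1}+O(\kappa^2))$. For $H_k$, it is $w_{k+1}$, and its excess is $\kappa^{-1}h(1+O(\kappa^2))$.*

*Proof :*

*a) Within a family.* Let $t_1,t_2,\dots$ be the successive points of a family, and $A_1,A_2,\dots$ the polynomials before their introduction. Put $\bar A=(A_i+A_{i+1})/2$. By (2.2.2), for any polynomial $G$,

$$(F-G)(t_{i+1})-(F-G)(t_i)=(\bar A-G)(t_{i+1})-(\bar A-G)(t_i). \tag{2.3.2}$$

Take $G=A_j$. By (2.2.3)(iii), the right side is positive for $i<j$ and negative for $i\geq j$. So $t_j$ is the unique point of largest excess for $A_j$ in its family.

*b) Between families.* Let $G$ be $G_k$ or $H_k$. The fixed points have excess $0$ or $-Y(G)=O(\kappa^2h)$. By (2.2.3), the excess of $x_j$ is

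$$(H_{j-1}-G)(x_j)=h\,\bigl(1-s_j(G)+O(\kappa^2)\bigr).$$

For $G=G_k$, this is $h(d_{k+1}+O(\kappa^2))$ on the family of $x_{k+1}$, and $O(\kappa^2h)$ on the other two families of points $x_j$. For $G=H_k$, it is $O(h)$.

Now consider a family of points $w_j$. There are three cases.

- Suppose $s_j(G)=1-d_j+O(\tau)$. The excess is then $(G_j-G)(w_j)=-r_j(d_j+O(\tau))<0$.

- Suppose the family meets the reference of $G$. Then $s_j(G)=1+O(\tau)$, so in (2.3.2) we have $(\bar A-G)'=O(\tau)$ on $[a_j-r,a_j]$. The points of the family move monotonically through a distance $O(\kappa^2r)$, and one of them has zero excess. All of them therefore have excess $O(\kappa^2r\tau)=O(\kappa h)$.

- The remaining case is $G=H_k$, with the family of $w_{k+1}$. Here
$$(G_{k+1}-H_k)(w_{k+1})=r\tau(1+O(\kappa^2)),\qquad r\tau=h/\kappa .$$

For small $\kappa$, these estimates and a) give the result. ∎

For $n=4$, this proves that the algorithm follows (2.2.1) on our finite set.

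### 2.4. Degrees greater than four

Let $\nu\geq1$. The exchanges in the two inner arcs are still those of (2.2.1). A new point in the outer arc, however, removes $b_1$ or $b_\nu$.

Suppose that each removed $b_j$ is at once reintroduced with the opposite sign. By the rule of § 1.2, it removes the next $b_j$, and the last one removes the former outer moving point. After $\nu$ additional exchanges we thus reach the next principal reference. We now check that the algorithm makes precisely these exchanges.

(2.4.1) **Proposition**

*Let $\tilde G$ be the polynomial of one of these intermediate references, and let $b$ be the missing point $b_j$. Then $\|\tilde G\|=O(1/\kappa)$. The unique signed point of largest excess is $b$, with its sign reversed, and this excess is at least $c$.*

*Proof :*

Let $A$, equal to $G_k$ or $H_k$, belong to the preceding principal reference. Put $\delta=Y(\tilde G)-Y(A)$. The intermediate reference contains the three old moving points, among them $w_k$ and $x_k$, and the new one. For this reference $S\asymp1/(hr)$.

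By (1.2.2), $S\delta/2$ is the sum of the products of the weights $u_i$ with the excesses for $A$. The reintroduced points $b_j$ contribute $O(h)$. The only other contribution comes from the new point. For $x_{k+1}$, the weight is $\asymp1/h$ and the excess is $\asymp h$. For $w_{k+1}$, the weight is $\asymp r^{-2}$ and the excess is $\asymp r^2/\kappa$. Hence

$$c\leq\frac{\delta}{hr}\leq\frac C\kappa .$$

Write $\tilde G-A=\delta+(t^3-t)Q$, with $Q\in\Pi_{\nu+1}$. At the $\nu-1$ points $b_j\neq b$, we have $Q=O(h)$. At the old moving points $\tilde G-A$ vanishes, so $Q=O(\delta/h)=O(\tau)$ there.

Let $\Omega$ be the monic polynomial whose zeros are the $b_j\neq b$ and the two old moving points other than $x_k$. These $\nu+1$ zeros and $b$ are at mutual distances at least $c$. Thus $Q=\mu\,\Omega+O(\tau)$ in norm, for some number $\mu$.

Moreover, $|Q(x_k)|\asymp\delta/h$ and $Q(w_k)=O(\delta/r)$, so that $|Q[w_k,x_k]|\asymp\delta/(hr)$. Since $|\Omega[w_k,x_k]|\asymp1$, we obtain $|\mu|\asymp\delta/(hr)$. Consequently

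$$\|\tilde G\|=O(1/\kappa),\qquad |\tilde G(b)|\geq c .$$

All moving points have excess $O(r/\kappa)=O(\tau)$. All fixed points other than $b$ have excess $O(h)$. The two excesses at $b$ have modulus at least $c$, and their sum is $O(h)$. The signed point just removed has negative excess, by § 1.2. So the opposite one has the largest excess. ∎

### 2.5. The lower bound

(2.5.1) **Theorem**

*Let $n\geq4$. There are $c_n,\varepsilon_n>0$ such that, for each $\varepsilon\in(0,\varepsilon_n)$, there exist a continuous function $f$ and an initial reference for which every run of the algorithm satisfies*

$$\|f-p_k\|>(1+\varepsilon)\min_{p\in\Pi_n}\|f-p\|\qquad\text{for all }k\leq c_n\,\varepsilon^{-1/2}.$$

*In particular, $N_n(\varepsilon)\geq c_n\,\varepsilon^{-1/2}$. The same conclusion holds for all functions in a uniform neighbourhood of $f$, and hence for some polynomials.*

*Proof :*

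Choose $\eta>0$, depending only on $n$ and $\kappa$, so that $\eta|F|<1/4$ and all the polynomials $p$ met above have norm less than $1/4$.

Start from the reference of $G_3$. By (2.3.1) and (2.4.1), the algorithm makes at least $2(N-3)$ exchanges on our finite set, and the point of largest excess is unique at each of them. For small $\kappa$, at all these steps,

$$E_k>1+0.9\,\eta h .$$

Now move each $(b_j,+)$ slightly away from $(b_j,-)$. Only finitely many strict inequalities are involved, so they all persist.

Extend $f$ by disjoint triangular spikes with their tips at the signed points, and by $0$ elsewhere. Take the spikes so narrow that each $f-p_k$ is strictly monotone on each flank. Outside the spikes, $|f-p_k|<1/4$. The maximum of $|f-p_k|$ on the whole interval is therefore attained only at the tip already found, and the run is unchanged.

By (2.2.3), $F(w_k)<0$ and $F(x_k)=h(1+O(\kappa^2))$. Thus $-1\leq f\leq1+1.2\,\eta h$, and approximation by a constant gives

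$$\alpha\leq1+0.6\,\eta h .$$

Choose $\tau$ so that $\varepsilon=\eta h/4=\eta\kappa^2\tau^2/4$. Then $E_k>(1+\varepsilon)\alpha$ at all the steps considered. For small $\varepsilon$, their number is at least $\kappa^2/\tau$, which is a constant multiple of $\varepsilon^{-1/2}$.

Finally, $p_k$ depends continuously on $f$ and on the reference, and $\alpha$ depends continuously on $f$. Since each maximum is attained at a single point, the maximizers for nearby data lie near that point. Induction over the finitely many steps proves the last assertion. ∎

(2.5.2) REMARKS

1° The function $f$ depends on $\varepsilon$. This is unavoidable, since convergence is linear for each fixed function. The initial reference also depends on $\varepsilon$. We do not prove a lower bound for a prescribed start, such as the Chebyshev points.

2° For $n\geq4$, the lower and upper limits of $\log N_n(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$ lie between $1/2$ and $3$. We have not determined their exact values, nor whether a power lower bound holds for $n\leq3$.

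3° Both theorems concern the exchange of one point at a time. They make no assertion about simultaneous exchanges. The proof of (1.3.1) is by compactness and gives no explicit value for $C_n$.
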